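\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Adaptive and Dynamic Pairwise Summation\\ from a Single Median of Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Reddy, Song, Xu and Zhuo designed Adam-Hash, a data structure that estimates
$\mu(q)=\frac{1}{|X|}\sum_{x\in X}w(x,q)$ for adaptively chosen queries $q$ while points enter and leave $X$.
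We give a short proof of their main theorem. The algorithm rounds the coordinates of the query and takes one
median of means. The analysis uses Chebyshev's inequality once and the union bound once, and it saves a factor
of $\log(1/\delta)$ in every operation. One clause of the original statement needs a correction. It promises
the output $0$ whenever $\mu(q)$ is below a threshold $\tau$, and we show that no algorithm that accesses $w$
by evaluation can do this in the stated time. We prove the clause for $\mu(q)<(1-\epsilon)\tau$. We also
recover it exactly by allowing a linear scan for queries near the threshold.
\end{abstract}

\section{Introduction}

Kernel densities and softmax normalizers are averages of a pairwise function over a data set. For a finite
nonempty subset $X$ of the unit sphere $\Sph$ and a function $w\ge 0$, Pairwise Summation Estimation (PSE) asks
for an approximation of
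\[
  \mu(q):=\frac{1}{|X|}\sum_{x\in X}w(x,q),\qquad q\in\Sph,
\]
in time sublinear in $|X|$. The hashing-based estimators (HBE) of Charikar and Siminelakis~\cite{cs17,cs19}
solve this problem for a fixed data set and a query chosen independently of the hash functions.

\subsection{The Need for a Simpler Analysis}

Qin, Reddy, Song, Xu and Zhuo~\cite[Theorem VII.1]{qrs22} extend HBE to insertions, deletions and adaptive
queries. Suppose that $w$ is $k$-Lipschitz and has a $V$-bounded estimator of complexity $C$ (see
Section~\ref{sec:prelim}), and put
\begin{equation}\label{eq:T}
  T:=\epsilon^{-2}\,V(\tau)\,C\cdot\log\big((10k/(\epsilon\tau))^d/\delta\big).
\end{equation}
Their theorem gives initialization time $O(nT\log(1/\delta))$ for $n$ points, and time $O(T\log(1/\delta))$ for
each update or query. It states that, with probability $1-\delta$, an adaptive query is answered with relative
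error $\epsilon$ if $\mu(q)\ge\tau$, and with $0$ if $\mu(q)<\tau$.

Their construction has three nested layers. The inner layer is a median of means whose sample size depends on a
guess for $\mu(q)$. The middle layer searches through the guesses by adaptive mean relaxation, a procedure
analyzed in~\cite{cs17}. The outer layer moves the query to its nearest point in a net and takes a second
median over independent copies of the search. We show that the inner layer is enough, once the query has been
rounded.

\subsection{Our Proposal: One Median of Means}

We aim at a single inequality that covers large and small values of $\mu$ together.

\begin{definition}[Uniform estimate]\label{def:uniform}
Let $\nu(q):=\max\{\mu(q),\tau\}$. A function $Y:\Sph\to\R$ is a \emph{uniform estimate} if
\[
  |Y(q)-\mu(q)|\le\frac{\epsilon}{2}\,\nu(q)\qquad\text{for every }q\in\Sph .
\]
\end{definition}

\noindent\textbf{Technical contributions.}
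The variance of an HBE is at most $V(\tau)\nu(q)^2$ at every query, so one sample size serves all queries. This
removes the guesses, the search and its stopping rule, and with them the second median. An explicit $O(d)$-time
rounding replaces the covering bound and the nearest-point search, whose cost is not counted in~\cite{qrs22}.
The result is Theorem~\ref{thm:main}, with times $O(nT)$ and $O(T)$. Its proof invokes no result
of~\cite{cs17,cs19,qrs22} and no Chernoff or Hoeffding bound.

Theorem~\ref{thm:main} is weaker than the printed statement in one place. When $(1-\epsilon)\tau\le\mu(q)<\tau$,
it allows an accurate estimate as well as the answer $0$. Some change here is unavoidable.
Proposition~\ref{prop:lower} shows that the printed statement fails for every algorithm that accesses $w$ by
evaluation, including Adam-Hash. Corollary~\ref{cor:exact} gives the other possible repair, which keeps both
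correctness clauses exactly and relaxes the query time near the threshold.

\paragraph{Roadmap.}
Section~\ref{sec:related} credits earlier work, Section~\ref{sec:overview} outlines the argument, and
Section~\ref{sec:prelim} fixes the definitions. The whole proof of the main theorem is in
Section~\ref{sec:main}. Section~\ref{sec:threshold} treats the exact threshold, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Pairwise summation estimation.}
HBE and $V$-boundedness come from~\cite{cs17}, which also combines them with the median of means~\cite{ams99}.
The multi-resolution estimator and its weights come from~\cite{cs19}. Dynamic kernel density estimation is
studied by Liang, Song, Xu, Yin and Zhuo~\cite{lsx22} and by Laenen, Macgregor and Sun~\cite{lms25}.

\paragraph{Adaptive queries.}
A union bound over a net is a standard way to obtain correctness for all queries. See Cherapanamjeri and
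Nelson~\cite{cn20} for distance estimation, and Andoni, Haris, Kelman and Onak~\cite{ahko26} for near neighbor
search. We take the idea of moving the query itself to the net from~\cite{qrs22}, the closest work to ours. It
appears earlier in~\cite{xss21}.

For kernel densities, \cite{lsx22} boosts a complete constant-probability data structure by a median and then
passes through a net. Cherapanamjeri et al.~\cite[Theorem 1.4]{csw23} give a short net reduction for static
data. It starts from a complete high-probability data structure and requires the output of that structure to be
Lipschitz in the query. An HBE need not have this property, since it can jump at a bucket boundary. The tools
we use are all standard. What we add is the observation that they apply directly to the raw estimator, with no
intermediate data structure.

\section{Technique Overview}\label{sec:overview}

We keep an $L\times m$ array of independent estimators. Every random choice is made at initialization, including
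the relative position at which each table samples its buckets. The answer is then a deterministic function of
the query, and it suffices to show that this function is correct everywhere.

Rounding leaves at most $2^L\delta$ distinct queries and changes $\mu$ by at most $\epsilon\tau/4$. At a rounded
query, each row average is inaccurate with probability at most $1/16$. Half of the rows are therefore inaccurate
with probability at most $2^L16^{-L/2}=2^{-L}$. Hence the median of the row averages is a uniform estimate with
probability at least $1-\delta$. One final comparison decides whether to report it or to report $0$.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. Logarithms have base $2$, and $\|\cdot\|$ is the Euclidean norm. We call $w$
\emph{$k$-Lipschitz} if $|w(x,q)-w(x,q')|\le k\|q-q'\|$ for all $x,q,q'\in\Sph$. The average $\mu$ is then
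$k$-Lipschitz too.

\paragraph{The estimator.}
For $g\in[G]$, a hashing scheme $\mathcal H_g$ is a distribution over pairs of functions $(h_g,h'_g)$, with
collision probability $p_g(x,q)=\Pr[h_g(x)=h_g'(q)]$. Ordinary hashing is the case $h_g=h'_g$. Draw one pair from
each scheme, let $B_g(q)=\{x\in X:h_g(x)=h'_g(q)\}$, and pick $y_g\in B_g(q)$ uniformly and independently. The
multi-resolution HBE is
\begin{equation}\label{eq:Z}
  Z(q):=\frac1{|X|}\sum_{g:\,B_g(q)\ne\emptyset}|B_g(q)|\cdot
  \frac{w(y_g,q)\,p_g(y_g,q)}{\sum_{\ell=1}^G p_\ell(y_g,q)^2}.
\end{equation}
It has \emph{complexity $C$} if each of the following takes time $O(C)$: drawing the $G$ pairs, hashing a point
with them, and evaluating~\eqref{eq:Z} from the samples. As in~\cite{qrs22}, operations on real numbers and
accesses to hash tables and their buckets have unit cost.

\begin{definition}[{$V$-bounded estimator, \cite[Definition 2.1]{cs17}}]\label{def:V}
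Let $V:(0,\infty)\to[1,\infty)$ be non-increasing, with $t^2V(t)$ non-decreasing.\footnote{Requiring $V\ge1$
loses nothing, since $\E[Z^2]\ge\E[Z]^2$. Lemmas V.2 and VI.2 of~\cite{qrs22} call $V$ non-decreasing. We follow
the definition in~\cite{cs17}, from which that paper takes the term.} The estimator is \emph{$V$-bounded} if, for
every data set under consideration and every $q\in\Sph$,
\[
  \E[Z(q)]=\mu(q)\qquad\text{and}\qquad \E[Z(q)^2]\le\mu(q)^2\,V(\mu(q)).
\]
The last expression is read as $0$ when $\mu(q)=0$.
\end{definition}

The schemes and $V$ are inputs to \textsc{Initialize} in~\cite{qrs22}, and $V$-boundedness is the hypothesis of
the correctness statement there (Lemma VII.2). We assume the same. That paper also asks for convexity, which
serves in~\cite{cs19} to construct good schemes. We do not need it.

\section{Adaptive and Dynamic HBE}\label{sec:main}

The data structure is Algorithm~\ref{alg:main}, with parameters
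\[
  M:=\Big\lceil\frac{8k}{\epsilon\tau}\Big\rceil,\qquad
  m:=\Big\lceil\frac{1024\,V(\tau)}{\epsilon^2}\Big\rceil,\qquad
  L:=\Big\lceil\log\frac{(11M)^d}{\delta}\Big\rceil .
\]
To \emph{round} $q\in\Sph$, truncate each coordinate of $M\sqrt d\,q$ toward zero to get $z\in\mathbb Z^d$, and
set $\bar q:=z/\|z\|$.

\begin{algorithm}[ht]
\caption{One median of means on a rounded query}\label{alg:main}
\small
\begin{algorithmic}[1]
\Procedure{Initialize}{$X$}
  \State For each $(i,j,g)\in[L]\times[m]\times[G]$, create an empty hash table whose buckets are arrays.
  \State Independently give each table $(i,j,g)$ a pair from $\mathcal H_g$ and a uniform number $U_{ijg}\in(0,1]$.
  \State Call \textsc{InsertX} on each point of $X$.
\EndProcedure
\Procedure{InsertX}{$x$}
  \State In each table, append $x$ to its bucket and record its position.
\EndProcedure
\Procedure{DeleteX}{$x$}
  \State In each table, swap $x$ with the last entry of its bucket, update that entry's position, and remove $x$.
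\EndProcedure
\Procedure{Query}{$q$}
  \ForAll{$(i,j)\in[L]\times[m]$}
    \State For each $g$, find the bucket $B_g$ of $\bar q$ in table $(i,j,g)$. If $B_g\neq\emptyset$, set $y_g\gets B_g\big[\lceil U_{ijg}|B_g|\rceil\big]$.
    \State Compute $Z_{ij}(\bar q)$ from these samples by~\eqref{eq:Z}.
  \EndFor
  \State $A_i(\bar q)\gets\frac1m\sum_{j=1}^m Z_{ij}(\bar q)$ for each $i\in[L]$
  \State $Y(q)\gets\operatorname{median}\{A_1(\bar q),\dots,A_L(\bar q)\}$
  \State \Return $Y(q)$ if $Y(q)\ge(1-\epsilon/2)\tau$, and $0$ otherwise
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{Corrected form of \cite[Theorem VII.1]{qrs22}}]\label{thm:main}
Let $\epsilon,\tau,\delta\in(0,1)$. Let $w\ge0$ be $k$-Lipschitz with $k\ge\epsilon\tau/4$,\footnote{For smaller
$k$ the logarithm in~\eqref{eq:T} can be negative, and the problem is trivial. Fix any $q_0\in\Sph$. Then
$|\mu(q)-\mu(q_0)|\le2k<\epsilon\tau/2$ for all $q$, so the constant $\mu(q_0)$ is a uniform estimate. It can be
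maintained exactly with one evaluation of $w$ per point inserted or deleted.} and suppose that the
estimator~\eqref{eq:Z} is $V$-bounded and has complexity $C$. With $T$ as in~\eqref{eq:T},
Algorithm~\ref{alg:main} has the following guarantees.
\begin{itemize}
\item \textsc{Initialize} takes time $O(nT)$ on $n$ points.
\item \textsc{InsertX} and \textsc{DeleteX} take time $O(T)$.
\item \textsc{Query} takes time $O(T)$ and does not change the data structure. After any fixed sequence of
updates, with probability at least $1-\delta$, its output $\wh Z(q)$ satisfies the following for all
$q\in\Sph$ simultaneously:
\[
\begin{cases}
  |\wh Z(q)-\mu(q)|\le\epsilon\mu(q) & \text{if }\mu(q)\ge\tau,\\
  \wh Z(q)=0 & \text{if }\mu(q)<(1-\epsilon)\tau,\\
  \wh Z(q)=0\ \text{ or }\ |\wh Z(q)-\mu(q)|\le\epsilon\tau/2 & \text{otherwise.}
\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
The times are given by Lemma~\ref{lem:time}. By Lemma~\ref{lem:correct}, $Y$ is a uniform estimate with
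probability at least $1-\delta$. Assume that it is. If $\mu(q)\ge\tau$, then $Y(q)$ has relative error at most
$\epsilon/2$, so it is at least $(1-\epsilon/2)\tau$ and is returned. If $\mu(q)<\tau$, then
$|Y(q)-\mu(q)|\le\epsilon\tau/2$. If moreover $\mu(q)<(1-\epsilon)\tau$, this gives $Y(q)<(1-\epsilon/2)\tau$, and
$0$ is returned.
\end{proof}

Since one event covers every $q$, there may be any number of queries, and they may depend on all earlier answers
and even on the random choices of the algorithm. As in~\cite{qrs22}, adaptivity concerns the queries: the updates
do not depend on those random choices. To cover all stages of a sequence of $s$ updates with one event, replace
$\delta$ by $\delta/(s+1)$.

\subsection{Correctness of Query}

\begin{lemma}[Rounding]\label{lem:round}
For every $q\in\Sph$, the point $\bar q$ is well defined and $\|\bar q-q\|\le2/M$. The set
$N:=\{\bar q:q\in\Sph\}$ has at most $(11M)^d$ elements.
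\end{lemma}

\begin{proof}
Let $v=z/(M\sqrt d)$. Each coordinate of $v-q$ has absolute value less than $1/(M\sqrt d)$, so $\|v-q\|<1/M\le1$
and $v\neq0$. As $\bar q=v/\|v\|$ is the point of the sphere nearest to $v$, we get
$\|\bar q-q\|\le2\|v-q\|\le2/M$.

Also $\|z\|_1\le M\sqrt d\,\|q\|_1\le Md$. Choosing the signs and then the absolute values of the coordinates
leaves at most $2^d\binom{Md+d}{d}\le(2e(M+1))^d\le(11M)^d$ possibilities for $z$.
\end{proof}

\begin{lemma}[Correctness of Query]\label{lem:correct}
After any fixed sequence of updates, $Y$ is a uniform estimate with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix $u\in N$. The contents and order of the buckets are determined by the hash functions and the updates, so they
are independent of the numbers $U_{ijg}$. Given the hash functions, the sampled entries are therefore independent
and uniform in their buckets. Thus the $Z_{ij}(u)$ are independent copies of $Z(u)$ for the current data set.
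Their mean is $\mu(u)$, and
\begin{equation}\label{eq:var}
  \Var[Z(u)]\le\mu(u)^2\,V(\mu(u))\le V(\tau)\,\nu(u)^2 .
\end{equation}
The second inequality holds for $\mu(u)\ge\tau$ because $V$ is non-increasing, and for $\mu(u)<\tau$ because
$t^2V(t)$ is non-decreasing.

Call row $i$ \emph{bad for $u$} if $|A_i(u)-\mu(u)|>\frac\epsilon8\nu(u)$. By~\eqref{eq:var} and Chebyshev's
inequality, this has probability at most $64V(\tau)/(m\epsilon^2)\le1/16$. The rows are independent. By a union
bound over $u\in N$ and over sets of $\lceil L/2\rceil$ rows, the probability that some $u\in N$ has at least
$L/2$ bad rows is at most
\[
  (11M)^d\cdot2^L\cdot16^{-L/2}=(11M)^d\,2^{-L}\le\delta .
\]

Suppose that this does not happen, and take any $q\in\Sph$. More than half of the $A_i(\bar q)$ lie within
$\frac\epsilon8\nu(\bar q)$ of $\mu(\bar q)$, so their median $Y(q)$ does too. By Lemma~\ref{lem:round},
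$|\mu(\bar q)-\mu(q)|\le2k/M\le\epsilon\tau/4$, and in particular $\nu(\bar q)\le2\nu(q)$. Hence
\[
  |Y(q)-\mu(q)|\le\frac\epsilon8\cdot2\nu(q)+\frac{\epsilon\tau}4\le\frac\epsilon2\,\nu(q).\qedhere
\]
\end{proof}

\subsection{Running Time}

\begin{lemma}[Time of all operations]\label{lem:time}
\textsc{InsertX}, \textsc{DeleteX} and \textsc{Query} take time $O(T)$, and \textsc{Initialize} takes time $O(nT)$.
\end{lemma}

\begin{proof}
An update or a query spends time $O(C)$ on each of the $Lm$ pairs $(i,j)$. Reading and rounding a point takes time
$O(d)$, and $d\le L$. The median takes time $O(L)$ by linear-time selection~\cite{bfprt73}. Each of these
operations therefore costs $O(LmC)$. Initialization costs $O(LmC)$ plus $n$ insertions.

It remains to check that $LmC=O(T)$. We have $m=O(\epsilon^{-2}V(\tau))$. With $K:=10k/(\epsilon\tau)\ge5/2$, we
also have $11M\le11(0.8K+1)\le13.2K\le K^4$, so $L=O(\log(K^d/\delta))$.
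\end{proof}

\section{The Exact Threshold}\label{sec:threshold}

This section justifies the correction and is not used in the proof of Theorem~\ref{thm:main}. The guarantee
printed in~\cite[Theorem VII.1]{qrs22} is
\begin{equation}\label{eq:exact}
\begin{cases}
  \Pr\big[\,|\wh Z(q)-\mu(q)|\le\epsilon\mu(q)\,\big]\ge1-\delta & \text{if }\mu(q)\ge\tau,\\
  \Pr\big[\,\wh Z(q)=0\,\big]\ge1-\delta & \text{if }\mu(q)<\tau .
\end{cases}
\end{equation}
An algorithm with this guarantee decides whether $\mu(q)\ge\tau$, and the answer can depend on a single term of
the sum.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $d=2$, $\delta=1/4$ and $\epsilon\in(0,1)$. Consider a data structure that accesses $w$ only by evaluation,
and makes at most $nt$ evaluations during initialization on $n\ge2$ points and at most $t$ during a query. Suppose
that it satisfies~\eqref{eq:exact} for every $\tau\in[1/4,1/2]$ and every convex, $\frac12$-Lipschitz
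$w:\R^2\times\R^2\to\R_+$ given with a $V$-bounded estimator, where $V\equiv4$ and $C=O(1)$. Then $t\ge n/4$.
\end{proposition}

For these parameters and fixed $\epsilon$, the time bounds printed in~\cite{qrs22} would give $t=O(1)$.

\begin{proof}
Let $X=\{x_1,\dots,x_n\}$ consist of distinct points of the unit circle, and put $a_{ij}=(x_i,x_j)\in\R^4$, so that
$\|a_{ij}\|=\sqrt2$. Choose $\rho\in(0,1/2]$ so that the closed balls $D_{ij}$ of radius $\rho$ about these $n^2$
points are disjoint. They lie in the open ball $\{\|v\|<2\}$. Define
\[
  w_0(v)=\begin{cases}\|v\|^2/8&\text{if }\|v\|\le2,\\ (\|v\|-1)/2&\text{if }\|v\|>2,\end{cases}
  \qquad
  w_{ij}(v)=w_0(v)+\frac18\max\{0,\rho^2-\|v-a_{ij}\|^2\}.
\]
The function $w_0$ is convex and $\frac12$-Lipschitz. Outside $D_{ij}$ we have $w_{ij}=w_0$. On $\{\|v\|<2\}$, the
function $w_{ij}$ is the maximum of $w_0$ and the affine function $(2\langle v,a_{ij}\rangle-2+\rho^2)/8$, whose
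gradient has norm $\sqrt2/4$. So $w_{ij}$ is convex and $\frac12$-Lipschitz near every point, and hence on all of
$\R^4$.

On pairs of unit vectors, all these functions take values in $[1/4,1/2]$. Use one hashing scheme with a single
bucket. Then $Z(q)=w(y,q)$ for a uniform $y\in X$, which is unbiased and satisfies $\E[Z(q)^2]\le1/4\le4\mu(q)^2$.

Set $\tau=1/4+\rho^2/(8n)$. Choose $(i,j)\in[n]^2$ uniformly, initialize on $X$, and query $x_j$. Under $w_0$ we
have $\mu(x_j)=1/4<\tau$, so the output is $0$ with probability at least $3/4$. Under $w_{ij}$ we have
$\mu(x_j)=\tau$, so the output is $0$ with probability at most $1/4$. With the same random choices, the two runs
coincide unless the run on $w_0$ evaluates a point of $D_{ij}$. That event must therefore have probability at
least $1/2$.

In the run on $w_0$, initialization does not depend on $(i,j)$, and the query does not depend on $i$. Since the
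balls are disjoint, the event has probability at most $nt/n^2+t/n=2t/n$. Thus $t\ge n/4$.
\end{proof}

The linear cost can be confined to queries near the threshold.

\begin{corollary}[Exact threshold]\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:main}, modify \textsc{Query} as follows. If
$(1-\epsilon/2)\tau\le Y(q)<(1+\epsilon/2)\tau$, compute $\mu(q)$ by scanning $X$, and return it if it is at least
$\tau$ and $0$ otherwise. After any fixed sequence of updates, with probability at least $1-\delta$, the following
hold for all $q\in\Sph$:
\begin{itemize}
\item The output has relative error at most $\epsilon$ if $\mu(q)\ge\tau$, and is $0$ if $\mu(q)<\tau$.
\item The scan occurs only if $(1-\epsilon)\tau\le\mu(q)<(1+2\epsilon)\tau$. All other queries take time $O(T)$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:correct}, we may assume that $Y$ is a uniform estimate. If $\mu(q)\ge\tau$, then
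$Y(q)\ge(1-\epsilon/2)\tau$, so the output is $Y(q)$ or $\mu(q)$. If $\mu(q)<\tau$, then $Y(q)<(1+\epsilon/2)\tau$,
so the output is $0$ with or without a scan. Finally, $\mu(q)<(1-\epsilon)\tau$ gives $Y(q)<(1-\epsilon/2)\tau$, and
$\mu(q)\ge(1+2\epsilon)\tau$ gives $Y(q)\ge(1-\epsilon/2)(1+2\epsilon)\tau\ge(1+\epsilon/2)\tau$. Neither case leads
to a scan.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When error is measured against $\max\{\mu,\tau\}$, one median of means at a rounded query solves PSE with updates
and adaptive queries. Mean relaxation serves to replace $V(\tau)$ in the query time by the instance-dependent value
$V(\max\{\mu,\tau\})$. That refinement is not part of the main theorem of~\cite{qrs22}, and we do not claim it. The
exact cutoff at $\tau$ is the one part of that theorem that cannot be kept as printed. It needs either a gap below
the threshold or a linear cost near it.

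\end{document}
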